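# Ceres Is Complete for Skolemized Proof Schemata with Defined Sequents

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof schema describes an infinite family of sequent proofs by finitely many recursive equations. Schematic Ceres aims to describe the corresponding proofs with only atomic cuts in the same finite way.

We prove that this aim can be reached in a calculus with several parameters, linear indices, mutual lexicographic recursion, and recursively defined sequents. Correctness in this calculus is decided by a local syntactic check. From every propositional proof schema, and every first-order proof schema with a Skolemized end-sequent, we compute two schemata of the same calculus with the same end-sequent. One evaluates to Ceres normal forms of the original instances, and the other contains no cut at all.

Both come from a representation theorem: every primitive recursive family of ground proofs with atomic cuts and weak quantifier inferences, verified in primitive recursive arithmetic for a given sequent schema over a finite signature, is denoted by a proof schema. We also show that cut-elimination fails without defined sequents, already for propositional schemata with two parameters.

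## Introduction

Every instance of a proof schema is an ordinary proof, so its cuts can be eliminated. The question behind **schematic Ceres** [DLRW13] is whether the resulting proofs again form a schema.

Condoluci [Con16] studied this question for propositional schemata with one parameter and linear indices. He found that natural formats for resolution schemata are too weak, and refuted characteristic clause sets by first weakening them to *top clause sets*. The clause to be weakened is chosen only when an instance is evaluated. The construction of a schema of *atomic cut normal forms* (ACNFs) was left open. He also argued that the output of the method should need a stronger language than its input.

Other work obtains parts of the method. Aravantinos and Peltier [AP11] generate resolution schemata for the decidable class of regular schemata. Cerna and Lettmann [CL17] extend top clause sets to first-order logic. Stronger refutation calculi, with several parameters and mutual recursion, appear in [CLL21, LL24]. Herbrand systems can be extracted from a given refutation schema [LL24], and from a Skolemized proof schema whose cuts are quantifier-free [LLM26]. Proof schemata with cuts are compared with primitive recursive arithmetic in [LLM25]. To our knowledge, none of these calculi has been shown to be closed under cut-elimination. For cyclic proofs over fixed inductive definitions, cut-elimination fails [OBT21].

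We give a calculus which is closed. It has three features that [Con16] uses or considers for clause sets and refutations:

- several integer variables;
- mutual recursion, which we order lexicographically;
- recursively defined clauses, which we allow to contain arbitrary formulas.

Here these features are available in input and output alike. Indices remain linear. There are no defined arithmetic functions, no quantifiers over indices, and no arithmetic side conditions beyond comparing coefficients.

**Main result** (Theorem 3). *From any proof schema of this calculus with a Skolemized end-sequent, one can compute a cut-free proof schema of that sequent, and a proof schema whose instances are Ceres normal forms of the original instances. Propositional inputs give propositional outputs.*

It is easy to describe the normal forms by a program. One can also add a cut-elimination operator to a notation system [Buc91], or pair a program with a separate correctness proof [BIS92, Kra04]. A proof schema is more demanding: it must display its inferences, and each must be correct for all values of the parameters. A schema that simulates a program must therefore prove a sequent even in states which the program never reaches.

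We attach to each state a *guard*. This is a defined sequent which is empty in the intended states and contains an axiom in the others. We then show that all of primitive recursive arithmetic can be carried out on guards without a cut. To create a guard, we run a computation while recording its history, and then run it backwards. This device is borrowed from Bennett's reversible computation [Ben73].

The paper is organized as follows:

- Section 1 recalls the results that we use;
- Section 2 defines the calculus;
- Section 3 shows that defined sequents are necessary;
- Section 4 develops guards;
- Section 5 proves the representation theorem and completeness;
- Section 6 concludes.

## 1 Preliminaries

### 1.1 Sequent Calculus

We use **LK** as in [Con16, Definition 15], with the four usual quantifier rules and without built-in equality. Sequents are pairs of multisets, and $S\circ T$ is their union. Function and predicate symbols may carry natural numbers as indices. Axioms are $A\vdash A$ with $A$ atomic. The rules $\forall\colon r$ and $\exists\colon l$, and the quantifier occurrences that they would introduce, are called *strong*.

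A *ground ACNF* is a proof with no free variables, no strong quantifier inferences, and only atomic cuts. A *Ceres normal form* of a proof is obtained by inserting its projections into a resolution refutation of ground instances of its characteristic clauses [BL00, BL11]. First-order signatures are assumed to contain a fixed constant.

### 1.2 Primitive Recursive Arithmetic

PRA has a symbol for each definition built by composition and primitive recursion from the *initial functions*: zero, successor, addition and projections. Every quantifier-free formula is provably equivalent to an equation $\chi(x)=0$. We identify finite syntactic objects with their codes, chosen so that proper subterms and proper tails of lists have smaller codes.

We use the logic-free form of PRA [Cur41, Goo54]. An equation is provable exactly when it follows from the defining equations by reflexivity, symmetry, transitivity, and the rules

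$$
\frac{s(x)=t(x)}{s(u)=t(u)}\qquad
\frac{s=t}{u(s)=u(t)}\qquad
\frac{s(0)=t(0)\quad s(x+1)=u(x,s(x))\quad t(x+1)=u(x,t(x))}{s(x)=t(x)}.
$$

We call these *substitution*, *congruence* and *uniqueness*.

### 1.3 Cut-Elimination and Ceres

**Proposition 1.** There are primitive recursive functions $\mathrm{gentzen}$ and $\mathrm{ceres}$ for which PRA proves the following. Let $p$ be a proof of a sequent without free variables or strong quantifiers. Then:

1. $\mathrm{gentzen}(p)$ is a cut-free ground ACNF of that sequent, over its signature;
2. $\mathrm{ceres}(p)$ is a ground ACNF of that sequent, over the signature of $p$, and is a Ceres normal form of $p$.

*Proof.* Cut-elimination is provable in $I\Sigma_1$ [HP93, Section V.5]. Afterwards, replace free variables and terms with a foreign head symbol by the constant.

The characteristic clauses, the projections, and an **LK**-derivation of the empty sequent from those clauses are constructed by structural recursion on $p$ [BL11, Section 6.4]. Reducing the cuts of that derivation to atomic ones gives a ground resolution refutation. These arguments also take place in $I\Sigma_1$.

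By Parsons' theorem [Par72], every $\Pi_2$ theorem of $I\Sigma_1$ has a primitive recursive witness function verified in PRA. □

## 2 Schemata

### 2.1 Syntax

Letters for variables and arguments may stand for tuples.

**Definition 1** (Linear expression). A *linear expression* is $\alpha_0+\alpha_1x_1+\dots+\alpha_kx_k$, with $\alpha_i\in\mathbb N$ and *index variables* $x_i$. Expressions with equal coefficients are identified.

We write $a\le b$ if this holds coefficient by coefficient, and $a<b$ if $a+1\le b$. For tuples, $r\prec r'$ means that there is a position $i$, present in both, with $r_i<r'_i$ and $r_j\le r'_j$ for all $j<i$.

The relation $\prec$ is preserved by substitution. On numbers it implies lexicographic decrease, after padding with zeros.

**Definition 2** (Case list). A *case list* for distinct variables $x$ is obtained from the single tuple $x$ by repeatedly replacing a tuple $p$ with $p[y\mapsto0]$ and $p[y\mapsto y+1]$, where $y$ occurs in $p$.

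Each tuple of numbers matches exactly one case.

**Definition 3** (Expressions and definitions). Symbols are applied as $D(a;t)$, where $a$ lists linear expressions and $t$ lists terms. Besides the *basic* function and predicate symbols, there are finitely many *defined* symbols of the sorts term, formula and sequent.

Terms and formulas are built as usual, with quantifiers over individual variables only. A *sequent expression* is a multiset of members of three forms: $(F\vdash)$, $(\vdash F)$, and applications of sequent symbols.

A defined symbol $D(x;z)$ has a *rank* $r_D(x)$, which is a tuple of linear expressions, and a case list for $x$. For each case $p$ it has an equation

$$D(p;z)\equiv E_p .$$

The expression $E_p$ has the sort of $D$, and its free variables occur in $p,z$. Every defined symbol $D'(a;t)$ in $E_p$ must satisfy $r_{D'}(a)\prec r_D(p)$.

When we add symbols to a completed family, calls to the old symbols need no check. It suffices to prefix the old ranks with $0$ and the new ones with $1$.

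A sequent expression is *Skolemized* if it has no free individual variables and no strong quantifier is reachable from it through the definitions, taking polarity into account. The *propositional* fragment has no terms or quantifiers.

### 2.2 Schematic Sequent Calculus

We apply the rules of **LK** with arbitrary sequent expressions as side contexts. Weakening and contraction may act on any sequent expression. Axioms and atomic cuts use basic predicate symbols. The rule *def* replaces an instance of one side of a defining equation by the corresponding instance of the other. We speak of *unfolding*, *folding* and, for a sequence of such steps, *conversion*.

**Definition 4** (Proof schema). A *proof schema* is a finite family of proof symbols, one of which is the root. Each symbol $\varphi(x;z)$ has an end-sequent $S_\varphi(x;z)$, a rank $r_\varphi(x)$, and a case list.

For each case $p$ it has a derivation of $S_\varphi(p;z)$ whose index variables occur in $p$. The leaves are axioms or *links* $\psi(a;t)$. Such a link carries the sequent $S_\psi(a;t)$ and must satisfy $r_\psi(a)\prec r_\varphi(p)$.

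Being a proof schema is decidable: one matches expressions and compares coefficients. The schemata of [Con16, Definition 55] are a special case, once exchanges are omitted. Give the $j$-th symbol to be defined the rank $(j,n)$.

### 2.3 Evaluation

For an expression $E$ without index variables, $E{\downarrow}$ is obtained by unfolding all defined symbols.

For a proof schema $\Phi$ and numbers $\alpha$, we obtain $\Phi{\downarrow}\alpha$ as follows. Unfold the links, renaming local variables to avoid clashes. Evaluate the sequents and delete the *def* inferences. Expand each weakening or contraction into one inference per formula. In particular, weakening or contracting an empty sequent leaves no inference.

**Proposition 2.** For fixed definitions and a fixed schema $\Phi$ with end-sequent $S(x)$, evaluation is primitive recursive. PRA proves that $\Phi{\downarrow}x$ is an **LK**-proof of $S(x){\downarrow}$.

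*Proof.* Pad the ranks to length $k$. The *size* of a call is one plus its largest index. Choose $\gamma\ge2$ such that a call multiplies size by at most $\gamma$, and each rank entry is at most $\gamma$ times the size. Put

$$B_0(s)=1,\qquad B_{j+1}(s)=u_{\gamma s+1},\quad\text{where } u_0=0,\ \ u_{l+1}=u_l+B_j(\gamma^{u_l}s).$$

Consider a chain of calls starting with size at most $s$, along which the first $k-j$ rank entries are constant. It has at most $B_j(s)$ members. This follows by induction on $j$, cutting the chain into at most $\gamma s+1$ blocks on which the next entry is constant too.

Thus $B_k(s)$ rounds of simultaneous unfolding complete the evaluation. This also gives a primitive recursive sequence of single unfoldings from $E$ to $E{\downarrow}$.

Evaluation respects conversion and commutes with connectives, quantifiers and substitution of terms. It creates no free variables. Hence it preserves the correctness of inferences. All inductions here concern primitive recursive properties of bounded finite objects, so they can be carried out in PRA. □

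## 3 Incompleteness without Defined Sequents

We first show that a complete calculus needs sequents of unbounded length, and very large indices.

**Theorem 1.** There is a propositional sequent $S(n)$ with the following properties.

1. It has a proof schema using primitive recursion, two parameters and no sequent symbols.
2. Every propositional proof schema of $S(n)$ with only atomic cuts uses sequent symbols. Moreover, for some $\varepsilon>0$ and all large $N$, its evaluation at $N$ follows a link with an index at least $2^{N^\varepsilon}$.

*Proof.* Let $\mathrm{Even}(i,j)$ be the conjunctive normal form saying that an even number of $X(i,j)$, $X(i,j+1)$, $Y(i,j)$, $Y(i+1,j)$ are true. Define

$$
\begin{aligned}
\mathrm{Top}(0)&\equiv Y(0,0),& \mathrm{Top}(j+1)&\equiv \mathrm{Top}(j)\wedge\neg Y(0,j+1),\\
\mathrm{Bot}(i,0)&\equiv\neg Y(i,0),& \mathrm{Bot}(i,j+1)&\equiv \mathrm{Bot}(i,j)\wedge\neg Y(i,j+1),\\
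\mathrm{Row}(i,0)&\equiv\neg X(i,0)\wedge\mathrm{Even}(i,0),& \mathrm{Row}(i,j+1)&\equiv \mathrm{Row}(i,j)\wedge\mathrm{Even}(i,j+1),\\
\mathrm{Grid}(0,n)&\equiv\mathrm{Top}(n),& \mathrm{Grid}(i+1,n)&\equiv \mathrm{Grid}(i,n)\wedge\mathrm{Row}(i,n)\wedge\neg X(i,n+1),\\
\mathrm{Par}(i,0)&\equiv Y(i,0),& \mathrm{Par}(i,j+1)&\equiv \mathrm{Par}(i,j)\text{ xor }Y(i,j+1).
\end{aligned}
$$

Let $S(n)$ be $\mathrm{Grid}(n+1,n),\mathrm{Bot}(n+1,n)\vdash$.

For (1), first prove $F\vdash F$ for each defined formula by recursion. Then prove, by recursion on $j$,

$$
\begin{gathered}
\mathrm{Top}(j)\vdash\mathrm{Par}(0,j),\qquad \mathrm{Bot}(i,j),\mathrm{Par}(i,j)\vdash,\\
\mathrm{Row}(i,j)\vdash X(i,j+1)\leftrightarrow(\mathrm{Par}(i,j)\text{ xor }\mathrm{Par}(i+1,j)).
\end{gathered}
$$

Next prove $\mathrm{Grid}(i,n)\vdash\mathrm{Par}(i,n)$ by recursion on $i$. After unfolding, each case follows from its links by a fixed propositional derivation with cuts. A final cut gives $S(n)$.

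For (2), take the instance at $N$ and rename all atoms foreign to $S(N){\downarrow}$ to a single atom. The proof now contains $O(N^2)$ different formulas. Let $M$ be the number of its different sequents, regarded as pairs of sets.

Merging equal sequents yields a constant-depth Frege refutation, of size $(M+N)^{O(1)}$, of the clauses in $S(N){\downarrow}$. Fixing the boundary variables turns these into the Tseitin contradiction on the $(N+1)\times(N+1)$ grid. At each fixed depth, its refutations need size $2^{N^{\Omega(1)}}$ ([GIRS23], building on [Hås21]). Hence $M\ge 2^{N^{\Omega(1)}}$.

Without sequent symbols, sequents have bounded length, so $M=N^{O(1)}$, a contradiction.

If all link indices are below $B$, there are $B^{O(1)}$ different links. Each contributes $O(N^2)$ different sequents, including those in expanded weakenings. Thus $M=O(B^{O(1)}N^2)$, which gives the bound on $B$. □

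## 4 Guards

From now on, the sequents that we derive have no free individual variables. We read derivations from the conclusion upwards.

### 4.1 Reductions

Fix an atom $A_0$ without arguments which does not occur in the input, and put $J=(A_0\vdash A_0)$.

**Definition 5** (Guard). A *guard* is a sequent expression built from $J$ and sequent symbols, such that all right-hand sides reachable from it are built in the same way. It *holds* at given numbers if it evaluates to the empty sequent.

**Definition 6** (Reduction). Let $x$ list the index variables in scope, including those of $S$. Let $S_j$ use $x$ and possibly new variables $y_j$. We write

$$S\leadsto S_1\mid\dots\mid S_k$$

if there is a finite family of ranked proof symbols, with a root $\rho(x)$ of end-sequent $S$ and *exits* $\epsilon_j(x,y_j)$ of end-sequent $S_j$, such that:

1. All symbols other than exits are defined as in Definition 4. Each derivation is a chain of conversions, weakenings of guards and contractions of guards. At its top is a link, or a sequent $J\circ T$ obtained by weakening the axiom $J$.
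2. Each symbol $\psi(u)$ has a tuple $o_\psi(u)$ of linear expressions, its *origin*. The root and the exits have origin $x$. A link $\psi'(a)$ in case $p$ of $\psi$ satisfies $o_{\psi'}(a)=o_\psi(p)$.

If $k=0$, we say that $S$ is *discharged*.

The origin records that the values of $x$ are preserved. The following reductions are immediate: converting, copying a guard, dropping a guard, discharging $J\circ S$, and *generalizing* $S(x,a(x))\leadsto S(x,y)$. We copy and drop guards without further mention.

**Lemma 1** (Reductions leave no trace). Suppose that $A_0$ does not occur in $S(\alpha){\downarrow}$. Then evaluating a reduction at $\alpha$ reaches an exit $\epsilon_j(\alpha,\beta)$ without producing any inference, and $S_j(\alpha,\beta){\downarrow}=S(\alpha){\downarrow}$.

*Proof.* Conversion preserves the evaluated sequent. A guard inside a sequent without $A_0$ is empty, so weakening or contracting it does nothing. No sequent $J\circ T$ can therefore be reached. Ranks decrease, so an exit is reached, and its origin is $\alpha$. □

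**Lemma 2** (Loops). Let $T_1(u_1),\dots,T_m(u_m)$ be sequents, called *states*. Give each a case list, a rank $r_j$ and an origin $o_j$. Suppose that, for each case $p$ of $T_j$, the sequent $T_j(p)$ reduces to sequents of the forms

- $T_l(a)$, with $o_l(a)=o_j(p)$ and $r_l(a)\prec r_j(p)$; or
- $S_i(o_j(p),b)$.

If $o_1(a(x))=x$, then $T_1(a(x))\leadsto S_1\mid\dots\mid S_k$.

*Proof.* Introduce a symbol for $T_j$ with rank $(1,r_j,1)$. Define its case $p$ by a link to the root of the given reduction.

In that reduction, a symbol $\psi$ of rank $r_\psi$ receives rank $(1,r_j(p),0,r_\psi)$ and origin $o_j(p)$. In both expressions, the variables of $p$ are replaced by the old origin of $\psi$.

Define the old exits by links to the appropriate states or to the new exits. Give the new exits rank $(0)$. Add a root of rank $(2)$ linked to $T_1(a(x))$. Every link decreases the rank and preserves the origin. □

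With constant ranks, this lemma composes reductions. Unless we specify an origin, a state keeps the old variables $x$ as extra parameters and has origin $x$.

### 4.2 Equality

Define a guard $\mathrm{Eq}(v,w)$, of rank $(v)$, by

$$\mathrm{Eq}(0,0)\equiv(\vdash),\qquad \mathrm{Eq}(v+1,w+1)\equiv\mathrm{Eq}(v,w),\qquad \mathrm{Eq}(v+1,0)\equiv J,\qquad\mathrm{Eq}(0,w+1)\equiv J.$$

**Lemma 3.** For all linear expressions $a,b$ in $x$:

- (Refl) $S\leadsto\mathrm{Eq}(a,a)\circ S$;
- (Repl) $\mathrm{Eq}(a,b)\circ S(x,a)\leadsto S(x,b)$, and likewise with $\mathrm{Eq}(b,a)$;
- (Test) $S\leadsto\mathrm{Eq}(a,0)\circ S\mid\mathrm{Eq}(a,y+1)\circ S$.

*Proof.* The first two loops write $x$ as $u+d$, where $u,d$ are tuples. They have origin $u+d$ and rank $\sum_i d_i$. Their cases are $d=0$ and $d=d'+e_i$, where $i$ is the first nonzero position and $e_i$ is a unit vector.

For (Refl), use the state $\mathrm{Eq}(a(u),a(u))\circ S(u+d)$, starting at $u=0$. There the guard is convertible to the empty sequent. In case $d'+e_i$, a fixed number of foldings gives the state at $(u+e_i,d')$. In case $d=0$, exit.

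For (Repl), write $b(x)=\beta+\ell(x)$, where $\ell(x)=\sum_i\ell_ix_i$. Use the state

$$T(v,u,d)=\mathrm{Eq}(v,b(d))\circ S(u+d,\ v+\ell(u)),$$

starting at $T(a,0,x)$.

In case $d'+e_i$, split $v$ into $0,\dots,\ell_i-1$ and $v'+\ell_i$. In the small cases the guard unfolds to $J$. In the last case we obtain $T(v',u+e_i,d')$.

In case $d=0$, split $v$ into $0,\dots,\beta$ and $v'+\beta+1$. All cases except $v=\beta$ are discharged, and that case gives $S(u,b(u))$. The argument for $\mathrm{Eq}(b,a)$ is symmetric.

For (Test), introduce $\mathrm{Eq}(a,a)$, generalize its second argument, and split that argument. □

In particular, we can use symmetry and transitivity of $\mathrm{Eq}$.

### 4.3 Computation

We next define expressions which compute a function and pass on its value.

**Definition 7** (Let-expression). Let $K(y)$ be an expression of any sort. By induction on $f$, we say which expressions may be written $\langle y\gets f(a)\rangle K(y)$. All auxiliary variables are fresh.

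- If $f$ is initial, the expression is $K(f(a))$. Its indices are linear.
- If $f(a)=g(h_1(a),\dots,h_k(a))$, it is $\langle v_1\gets h_1(a)\rangle\cdots\langle v_k\gets h_k(a)\rangle\langle y\gets g(v)\rangle K(y)$.
- If $f(0,c)=g(c)$ and $f(i+1,c)=h(i,f(i,c),c)$, and $a=(n,c)$, it is $\langle v\gets g(c)\rangle L(n,0,v)$. Here $L$ is any expression for which the two sides of each following equation are convertible:

$$L(0,i,v)\equiv K(v),\qquad L(m+1,i,v)\equiv\langle w\gets h(i,v,c)\rangle L(m,i+1,w).\tag{1}$$

This notion is preserved by substitution for free variables. By induction on $f$, a let-expression evaluates to $K(f(a)){\downarrow}$.

**Lemma 4.** Let the tuple $r$ not contain $y$. Suppose that each defined symbol in $K$ belongs to a completed family or occurs with rank $\prec r$. Then a let-expression exists whose new symbols have ranks beginning with $r$. The same holds for nested let-expressions.

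*Proof.* Use induction on $f$. Build nested expressions from the inside, with bounds $(r,0),(r,1),\dots$.

For recursion, take (1) as the definition of a new symbol $L$, with the other variables as extra parameters. Give $L(m,i,v)$ the rank $(r,0,m,1)$. Use the bound $(r,0,m+1,0)$ for $h$ and the bound $(r,1)$ for $g$. □

A *fact* is an equation $f(a)=b$ with $a,b$ linear. For each $f$, fix a guard

$$[f(u)=v]:=\langle y\gets f(u)\rangle\mathrm{Eq}(y,v),$$

and obtain $[f(a)=b]$ by substitution. It holds exactly when the fact is true. For the identity function it is $\mathrm{Eq}(a,b)$.

We write $S\{E\}$ for a sequent with an occurrence of $E$ at any depth.

**Lemma 5.** For every $f$, all linear $a,b$, and all let-expressions:

- (Tot) $S\leadsto[f(a)=y]\circ S$, with $y$ new;
- (Let) in the presence of $[f(a)=b]$, each of $S\{\langle y\gets f(a)\rangle K(y)\}$ and $S\{K(b)\}$ reduces to the other;
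- (Def) if $f$ is a composition, we can add the guards $[h_j(a)=v_j]$, $[g(v)=y]$ and $[f(a)=y]$. If $f$ is defined by recursion, we can add either of

$$[g(c)=v]\circ[f(0,c)=v],\qquad [f(n,c)=v]\circ[h(n,v,c)=w]\circ[f(n+1,c)=w].$$

In (Def), the variables for the values are new.

*Proof.* We use induction on $f$. For initial $f$, (Tot) follows from (Refl) and generalization, and (Let) is (Repl).

Otherwise abbreviate a let-expression for $f(a)$ by $\langle f\rangle K$. We shall find a guard $W(s,y)$, where $s$ holds intermediate data, with three properties:

1. $S\leadsto W(s,y)\circ S$, with $s,y$ new;
2. $W(s,b)\circ S\{K(b)\}\leadsto S\{\langle f\rangle K\}$, for all linear $s,b$;
3. $S\{\langle f\rangle K_1,\langle f\rangle K_2\}\leadsto S\{K_1(y),K_2(y)\}$, with $y$ new, for two disjoint occurrences.

These properties imply (Tot) and (Let), as follows. By (Refl) and property 2 applied to $\mathrm{Eq}(\cdot,b)$,

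$$W(s,b)\circ S\leadsto[f(a)=b]\circ S.\tag{2}$$

Together with property 1, this gives (Tot).

For the forward direction of (Let), apply property 3 to the given let-expression and a copy of $[f(a)=b]$. This gives $\mathrm{Eq}(y,b)\circ S\{K(y)\}$, and (Repl) finishes.

For the backward direction, introduce $W(s,y)$ and, by (2), $[f(a)=y]$. The forward direction turns the latter into $\mathrm{Eq}(b,y)$. Replace $K(b)$ by $K(y)$ and apply property 2.

*Composition.* Let $W(v,y)$ consist of the guards $[h_j(a)=v_j]$ and $[g(v)=y]$. Property 1 follows from (Tot) for $h_j$ and $g$. Properties 2 and 3 follow from their (Let) rules, after introducing $W$ in the case of property 3. Equation (2) gives (Def).

*Recursion.* Let $a=(n,c)$. We define a history guard $H$ and an auxiliary guard $R$, suppressing their parameters $c$:

$$
\begin{aligned}
H(0,s,w)&\equiv[g(c)=w], & H(i+1,s,w)&\equiv R(i,s,0,0,w),\\
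R(i,0,t,v,w)&\equiv J, & R(i,1,t,v,w)&\equiv R(i,t,0,v+1,w),\\
R(i,2,t,v,w)&\equiv H(i,t,v)\circ[h(i,v,c)=w], & R(i,s+3,t,v,w)&\equiv R(i,s+1,t+1,v,w).
\end{aligned}
$$

Their ranks are $(i,0)$ and $(i,s+t+1)$. The number $s$ is a stack of earlier values, and $R$ removes its top entry by repeated halving. Omitting the unchanged part of the sequent, we have

$$
\begin{aligned}
\text{(pop)}\quad& H(i+1,s,w)\leadsto H(i,s',v)\circ[h(i,v,c)=w] &&(s',v\text{ new}),\\
\text{(push)}\quad& H(i,s,v)\circ[h(i,v,c)=w]\leadsto H(i+1,s',w)&&(s'\text{ new}).
\end{aligned}
$$

For (pop), unfold in a loop with state $R(i,s',t,v,w)$ and rank $s'+t$.

For (push), first fold to $R(i,2,s,v,w)$. Then use the state $R(i,s'+1,t,v',w)$ with rank $(v',t)$. If $t>0$, fold by the equation for $s+3$. If $t=0$ and $v'>0$, fold by the equation for $1$. If both vanish, fold to $H(i+1,s'+1,w)$.

Put $W(s,y)=H(n,s,y)$.

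*Property 1.* Use the state $\mathrm{Eq}(m+i,n)\circ H(i,s,v)\circ S$ with rank $m$. Enter it at $m=n$, $i=s=0$, by (Refl) and (Tot) for $g$. In case $m+1$, apply (Tot) for $h$ and (push). This gives the state at $(m,i+1,s',w)$. In case $0$, replace $i$ by $n$.

*Property 2.* Convert $K(b)$ to $L(0,n,b)$. Use the state

$$\mathrm{Eq}(m+i,n)\circ H(i,s,w)\circ S\{L(m,i,w)\}$$

with rank $i$. In case $i+1$, apply (pop). The backward (Let) rule for $h$, followed by (1), turns $L(m,i+1,w)$ into $L(m+1,i,v)$. This gives the state at $(m+1,i,s',v)$. In case $0$, replace $m$ by $n$, unfold $H$, and apply the backward (Let) rule for $g$.

*Property 3.* By (Tot) and (Let) for $g$, enter the state $S\{L_1(m,i,v),L_2(m,i,v)\}$ at $m=n$, $i=0$. Its rank is $m$. In case $m+1$, use (1), then (Tot) for $h$ once and (Let) for $h$ twice. In case $0$, use (1) and exit.

Finally, (Def) follows from (2). For the first claim, introduce $[g(c)=v]$ and fold a copy to $H(0,0,v)$. For the second, introduce $H(n,s,v)$ and $[h(n,v,c)=w]$, and apply (push) to copies. □

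### 4.4 Arithmetic

For a finite set $\Gamma$ of facts, let $[\Gamma]$ be the union of their guards.

**Lemma 6.** If PRA proves that $\Gamma$ implies the fact $F$, then $[\Gamma]\circ S\leadsto[F]\circ S$. If PRA refutes $\Gamma$, then $[\Gamma]\circ S$ is discharged.

*Proof.* We define *computations* of a PRA term at a linear tuple $a$. A computation of the variable $x_i$ is empty and has value $a_i$. A computation of $f(t_1,\dots,t_k)$ with value $b$ consists of computations of the $t_j$, with values $b_j$, and the guard $[f(b_1,\dots,b_k)=b]$.

By (Tot), we can add a computation of any term. By (Refl), a linear term has a computation whose value is its literal value at $a$. Moreover:

> (∗) Given two computations of one term at one tuple, with values $b,c$, we can add $\mathrm{Eq}(b,c)$.

This follows by induction on the term. Make the arguments of the two outermost guards identical by (Repl). Then use one of them to evaluate the other by (Let).

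Call an equation *certified* if, at every linear tuple, we can add computations of both sides together with $\mathrm{Eq}$ of their values. By (∗), we can then equate the values of any computations of its sides. We show that every equation provable in PRA is certified.

- Defining equations are certified by (Def). Those for initial functions are identities between linear expressions.
- Reflexivity, symmetry and transitivity follow from (∗) and Lemma 3.
- For substitution, compute $u$ and use the premise at its value.
- For congruence, obtain values $b,c$ for $s,t$ together with $\mathrm{Eq}(b,c)$. Compute $u$ at $b$ by (Tot). Applying (Repl) to a copy gives a computation at $c$ with an equal value.
- For uniqueness at $n$, use a loop of rank $m$. Its state contains $\mathrm{Eq}(m+i,n)$, computations of $s$ and $t$ at $i$, and $\mathrm{Eq}$ of their values. The values of all non-variable subterms are parameters of the state. The first premise lets us enter at $i=0$. In case $m+1$, compute $s$ and $t$ at $i+1$. The other two premises and the congruence argument equate their values. In case $0$, replace $i$ by $n$.

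Now let $\Gamma$ consist of $s_j=t_j$ for $1\le j\le k$, and let $F$ be $s=t$. Let $\mathrm{sel}(u,v,p,q)$ be $p$ if $u=v$, and $q$ otherwise. Put

$$e_0=s,\qquad e_j=\mathrm{sel}(s_j,t_j,e_{j-1},t).$$

PRA proves $e_k=t$ and $\mathrm{sel}(u,u,p,q)=p$, so both are certified.

The guard of $s_j=t_j$ supplies computations of its sides with the same value. Hence we can equate the values of $e_j$ and $e_{j-1}$ for every $j$, and therefore those of $s$ and $t$. By (Repl) we obtain $[F]$.

For the second claim, take $F$ to be $0=1$. Its guard unfolds to $J$. □

We can now distinguish cases by any primitive recursive condition: compute its characteristic function and apply (Test). A branch whose facts PRA refutes is discharged.

## 5 A Complete Ceres for Proof Schemata

### 5.1 Computed Indices

It is convenient to reason about *general expressions*, whose indices may be arbitrary PRA terms. They have no free individual variables. They are only a notation, and never occur in the schemata that we construct.

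**Definition 8** (Equivalence). For quantifier-free PRA formulas $\theta$, the relations $E\approx_\theta E'$ are generated by the following rules.

1. The two sides of a defining equation are equivalent.
2. $\langle y\gets f(a)\rangle K(y)\approx_\theta K(f(a))$.
3. Indices which PRA proves equal under $\theta$ may be exchanged.
4. The relation is symmetric, transitive and closed under contexts.
5. If $E\approx_{\theta_j}E'$ for $1\le j\le k$, and PRA proves $\theta\to\bigvee_j\theta_j$, then $E\approx_\theta E'$.
6. (*Path rule*) If $E(i)\approx_{\theta\wedge i<t}E(i+1)$, where $i$ does not occur in $\theta$ or $t$, then $E(0)\approx_\theta E(t)$.

Rules 1 and 2 include all instances by PRA terms and general individual terms. Thus derivations are closed under substitution of indices. We omit $\theta$ when it is clear.

An expression $E^\circ$ with linear indices *represents* $E$ under $\Gamma$ if the two differ only in indices which PRA proves equal from $\Gamma$.

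**Lemma 7.** Suppose that $E\approx_\theta F$, that PRA proves $\theta$ from $\Gamma$, and that $E^\circ,F^\circ$ represent $E,F$ under $\Gamma$. Then each of $[\Gamma]\circ S\{E^\circ\}$ and $[\Gamma]\circ S\{F^\circ\}$ reduces to the other.

*Proof.* By (Tot), we can add facts which name any PRA terms by variables. By Lemma 6 and (Repl), two representatives of one expression are interchangeable. We may therefore choose convenient representatives.

Use induction on the derivation, proving both directions together. Rule 1 is conversion. Rule 2 follows from (Tot) and (Let). Rules 3 and 4 are immediate. For rule 5, distinguish the cases $\theta_j$ and discharge the branch in which all fail.

For rule 6, name $t$ by $n$. Use a state containing $[\Gamma]$, $\mathrm{Eq}(m+i,n)$, guards naming the indices of $E(i)$, and $S\{E(i)^\circ\}$.

In the forward direction, start at $i=0$ and use rank $m$. In case $m+1$, the facts imply $i<t$, so the induction hypothesis leads to a representative of $E(i+1)$. In case $0$, they imply $i=t$.

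In the backward direction, start at $m=0$, $i=n$ and use rank $i$, applying the induction hypothesis in reverse. □

The next lemma provides recursion on codes.

**Lemma 8.** Let $\kappa$ and the tuple $g$ be primitive recursive, with $\kappa(c)\le k$ provable in PRA. Let $E_0(y;z),\dots,E_k(y;z)$ be expressions of one sort, over completed symbols and one new symbol $D$.

Suppose that each occurrence of $D$ in $E_j$ has the form $D(y_l;\dots)$, where PRA proves $\kappa(c)=j\to g_l(c)<c$. Then $D$ can be defined so that

$$D(c;t)\approx_{\kappa(c)=j}E_j(g(c);t).$$

*Proof.* Put $D(0;z)\equiv E_{\kappa(0)}(g(0);z)$, with the indices evaluated. By hypothesis, $D$ does not occur on the right. Put

$$
\begin{gathered}
D(c+1;z)\equiv\langle j\gets\kappa(c+1)\rangle\langle y\gets g(c+1)\rangle\langle d\gets c\mathbin{\dot-}y\rangle B(j,c,y,d;z),\\
D'(c,0;z)\equiv D(c;z),\quad D'(c+1,d+1;z)\equiv D'(c,d;z),\quad D'(0,d+1;z)\equiv D(0;z).
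\end{gathered}
$$

In the first line, tuples are computed entry by entry. Define $B$ by cases on $j$, treating $j\ge k$ as $k$. Its right-hand side is $E_j$ with each $D(y_l;\dots)$ replaced by $D'(c,d_l;\dots)$.

Give $D,D',B$ the ranks $(c,1)$, $(c,2)$ and $(c+1,0,0)$. Apply Lemma 4 with the bound $(c+1,0,1)$. All calls decrease the rank.

For $d\le c$, the path $D'(c\mathbin{\dot-}i,d\mathbin{\dot-}i;t)$ gives $D'(c,d;t)\approx D(c\mathbin{\dot-}d;t)$. Rules 1–5 now give the claim. □

### 5.2 Decoding Terms and Sequents

Fix a sequent expression $S(x)$ without free individual variables. Fix a finite signature $\Sigma$ containing its symbols and closed under their definitions. In this subsection, *terms* are variable-free terms over $\Sigma$, possibly with defined symbols.

A *template* is one of the following finitely many sequent expressions:

- $(F\vdash)$ or $(\vdash F)$, where $F$ is a subformula of $S$ or of a right-hand side in $\Sigma$;
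- $(F\vdash)$ or $(\vdash F)$, where $F$ is a basic predicate of $\Sigma$ applied to distinct variables;
- an application of a sequent symbol occurring in $S$ or in such a right-hand side.

We regard all templates as having one common list of variables, which includes their bound variables. An *item* $(T,a,t)$ is a template with numbers $a$ and terms $t$ assigned to these variables. It denotes $T(a;t)$. A list of items denotes the union of its members.

A *frame* is a term $f(a;t_1,\dots,\Box,\dots,t_r)$ with one argument missing. A term context is a list of frames, read from the hole outwards.

Three applications of Lemma 8 give term symbols $U,C$ and a sequent symbol $Z$, whose indices are codes, such that

$$
\begin{aligned}
U\big(f(a;t_1,\dots,t_r)\big)&\approx f(a;U(t_1),\dots,U(t_r)),\\
C(\mathrm{nil};u)&\approx u,\\
C\big(f(a;t_1,\dots,\Box,\dots,t_r)\cdot k;\,u\big)&\approx C\big(k;\,f(a;U(t_1),\dots,u,\dots,U(t_r))\big),\\
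Z(\mathrm{nil})&\approx(\vdash),\\
Z\big((T,a,t)\cdot l\big)&\approx T(a;U(t))\circ Z(l).
\end{aligned}
$$

Here $f$ ranges over all function symbols of $\Sigma$, basic or defined. Numbers which are not codes receive default values. In the propositional case, only $Z$ is needed.

**Lemma 9.** Under the condition that the variables are codes of the indicated objects:

1. $U(s(a;t))\approx s(a;U(t))$, for each fixed term expression $s(x;z)$ over $\Sigma$;
2. $U(t)\approx U(t{\downarrow})$;
3. $Z(ll')\approx Z(l)\circ Z(l')$.

*Proof.* Part 1 follows by induction on $s$.

For part 2, write $t=k[e]$. Let $k_i,e_i$ be the context and subterm after $i$ steps from the root towards $e$. The decoding equations give

$$C(k_i;U(e_i))\approx C(k_{i+1};U(e_{i+1})).$$

By the path rule, $U(k[e])\approx C(k;U(e))$.

If $e$ unfolds at its root to $e'$, then $U(e)\approx U(e')$. To see this, distinguish the finitely many defining equations and use part 1. Hence $U(k[e])\approx U(k[e'])$. Apply the path rule again, along the unfolding sequence of Proposition 2.

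For part 3, move the entries of $l$ one at a time to the front of $l'$. The path rule gives

$$Z(l)\circ Z(l')\approx Z(l^{\mathrm{rev}}l').$$

Taking $l'$ empty gives $Z(l)\approx Z(l^{\mathrm{rev}})$. Apply the displayed equivalence to $l^{\mathrm{rev}}$ and combine the two. □

### 5.3 Representation

**Theorem 2** (Representation). Let $S(x)$ have no free individual variables, and let $\pi$ be primitive recursive. Suppose that PRA proves that $\pi(x)$ is a ground ACNF of $S(x){\downarrow}$ over a fixed finite signature.

Then one can compute from these data a proof schema $\Psi$, with end-sequent $S(x)$ and only atomic cuts, such that

$$\Psi{\downarrow}\alpha=\pi(\alpha)\qquad\text{for all }\alpha.$$

If PRA also proves that $\pi(x)$ is cut-free, then $\Psi$ can be chosen without cuts. If $S$ and the signature are propositional, so is $\Psi$.

*Proof.* Let $\Sigma$ include the given signature. We first put the definitions back into the proofs $\pi(x)$, and then write a schema which replays the result.

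**Scripts.** A *script* is a finite tree of lists of items. Each node is justified in one of four ways.

1. Its child is obtained by exchanging two adjacent items.
2. Its first item has a defined formula or sequent symbol at its head. The child replaces it by the items of the matching right-hand side.
3. It follows from its children by a logical inference other than a strong quantifier inference, by weakening or contraction of one formula item, or by an atomic cut. Active items come first, and the remaining lists are shared or concatenated as the rule requires. A logical inference passes to the immediate subformulas of the template with the same assignment. A quantifier inference also assigns a term to the bound variable.
4. It is a leaf with two atomic items, one on each side, whose atoms have the same evaluation.

Being a script is primitive recursive. There are finitely many *kinds* of node, determined by the rule, the active templates and the defining equation. Evaluating a script and deleting steps 1 and 2 gives an **LK**-proof.

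From $\pi(x)$ we compute a script which gives back $\pi(x)$. Start with the list $l_0(x)$ of the members of $S(x)$, and unfold all sequent symbols. Then follow $\pi(x)$ upwards, using exchanges as needed.

At a logical inference, choose an item evaluating to the principal formula, and unfold its head until it is not a defined symbol. Its outermost connective or quantifier is now the required one. At a structural inference, delete, copy or distribute the corresponding items, adding the atomic items for a cut. At an axiom, unfold both heads.

By Proposition 2, this construction is primitive recursive and verified in PRA. If PRA proves that $\pi(x)$ is cut-free, we omit cuts from the definition of scripts.

**One node.** Let $l$ be the list at a node of a fixed kind.

For steps 1 and 2, with child $l'$, we have $Z(l)\approx Z(l')$. Exchanges are covered by Lemma 9(3), since sequents are multisets. Unfoldings are covered by Lemma 9(1) and the defining equation.

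For step 3, expose the active items and split the remaining list by Lemma 9(3). This makes $Z(l)$ equivalent to the conclusion of a literal instance of the rule. Its premises are equivalent to $Z(l_i)$, where the $l_i$ are the children. For example, a $\forall\colon l$ step with term $u$ gives

$$\frac{(F(a;U(t),U(u))\vdash)\circ Z(l')}{(\forall z\,F(a;U(t),z)\vdash)\circ Z(l')}.$$

Naming equal index terms by the same variable preserves the inference.

For step 4, Lemma 9(1) and (2) bring the arguments of both atoms to the same form. Their indices are provably equal. Thus $Z(l)$ is equivalent to a literal axiom.

**The schema.** Let $G(m,p,l)$ be the guard of a fact expressing that $p$ is a script of height less than $m$ with root list $l$. Define a proof symbol $\varphi(m,p,l)$ with end-sequent

$$G(m,p,l)\circ Z(l).$$

Case $0$ is discharged by Lemma 6.

In case $m+1$, distinguish the kind of the root of $p$. By Lemma 7, reduce $Z(l)$ to the form just described. For step 4, drop the guards and use the axiom. For step 3, apply the inference, keeping the guards in each premise. For steps 1 and 2, no inference is needed.

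In each remaining premise, name the relevant subscript $p_i$ and its root list $l_i$. Lemmas 6 and 7 reduce the premise to $G(m,p_i,l_i)\circ Z(l_i)$. Close it with the link $\varphi(m,p_i,l_i)$.

Give $\varphi$ the rank $(m,2)$. In case $m+1$, prefix the ranks in the reductions below the inference with $(m+1,1)$, and those above it with $(m+1,0)$. Here $m$ is read from their origins, as in Lemma 2. In case $0$, use the prefix $(0,0)$. Every link then decreases the rank.

Finally, $S(x)\approx Z(l_0(x))$. Name the script for $\pi(x)$, its root list, and its height plus one. Lemmas 6 and 7 give

$$S(x)\leadsto G(m,p,l)\circ Z(l).$$

Link the exit to $\varphi$, placing this reduction above all earlier symbols in rank. Its root is the root of $\Psi$.

**Evaluation.** The atom $A_0$ does not occur in $S(\alpha){\downarrow}$, and the inferences of step 3 do not introduce it into a premise. By Lemma 1, every reduction encountered during evaluation produces no inference, and all guards at its exit hold.

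The named variables therefore have their intended values. Evaluation follows the script for $\pi(\alpha)$ and produces exactly its **LK**-inferences. Hence $\Psi{\downarrow}\alpha=\pi(\alpha)$.

The only cuts written in $\Psi$ are those for the cut nodes of scripts. All constructions above are effective, and in the propositional case they introduce no terms. □

### 5.4 Completeness

**Theorem 3** (Cut-elimination and completeness of Ceres). Let $\Phi$ be a proof schema, in the sense of Definition 4, with Skolemized end-sequent $S(x)$. One can compute proof schemata $\Psi_1,\Psi_2$ with end-sequent $S(x)$ such that:

1. $\Psi_1$ contains no cut;
2. $\Psi_2$ contains only atomic cuts, and $\Psi_2{\downarrow}\alpha$ is a Ceres normal form of $\Phi{\downarrow}\alpha$ for every $\alpha$.

If $\Phi$ is propositional, so are $\Psi_1$ and $\Psi_2$.

*Proof.* PRA proves that no $S(x){\downarrow}$ has a strong quantifier, by induction on the unfolding. By Propositions 1 and 2, Theorem 2 applies to $\mathrm{gentzen}(\Phi{\downarrow}x)$ and to $\mathrm{ceres}(\Phi{\downarrow}x)$. The required PRA derivations exist, so they can be found effectively. □

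**Corollary 1.** For a Skolemized sequent expression $S(x)$, the following are equivalent:

1. $S(x)$ has a proof schema;
2. $S(x)$ has a cut-free proof schema;
3. for some primitive recursive $\pi$, PRA proves that $\pi(x)$ is an **LK**-proof of $S(x){\downarrow}$.

*Proof.* Proposition 2 gives (1)⇒(3). Applying Theorem 2 to $\mathrm{gentzen}(\pi(x))$ gives (3)⇒(2). The implication (2)⇒(1) is trivial. □

*Remark.* The instances of a cut-free schema have the subformula property, but the schema itself uses auxiliary definitions. Its least size has no computable bound in terms of the end-sequent. Indeed, put $Q(0)\equiv P\vee\neg P$ and $Q(y+1)\equiv P$. By Corollary 1, the sequent $\vdash\langle y\gets f(x)\rangle Q(y)$ has a schema exactly when PRA proves $f(x)=0$. This is undecidable, whereas a computable bound would decide it.

## 6 Conclusion

With defined sequents and mutual lexicographic recursion, linear proof schemata with Skolemized end-sequents are closed under cut-elimination and under Ceres. In this calculus we obtain the schema of ACNFs sought in [Con16], for any number of parameters and also for quantified cuts. Theorem 1 shows that defined sequents cannot be dropped.

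The output needs no stronger language than the input. This does not conflict with Gödel's second incompleteness theorem: PRA verifies each schema separately, and the construction never uses the soundness of all schemata at once.

### Further work

Theorem 3 does not assert completeness of the particular resolution calculi of [DLRW13] or [CLL21]. Its output contains a compiled arithmetical proof, and is not meant to be read by hand. For proof analysis, one would like classes of inputs for which the guards can be kept small.

It also remains to determine how little recursion suffices in the propositional case, where the cuts of each instance can be eliminated in exponential time.
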